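# THE CRITICAL DECAY OF STEP SIZES IN A SPLITTING ALGORITHM FOR SPLIT VARIATIONAL INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Yao proved weak convergence of a relaxed Tseng-type algorithm for split variational inclusions with monotone Lipschitz operators. Their step sizes stay away from zero, and we determine how fast they may vanish. With constant relaxation parameters and trial steps proportional to $k^{-a}$, $a>0$, the iterates converge weakly to a solution of every solvable problem if and only if $a\le 1/4$. In finite dimension the critical exponent is $1/2$. For every nonsummable sequence of trial steps that is $o(k^{-1/4})$, we construct a solvable problem in $\ell^2$ whose iterates have no weak limit. For a common trial step $\tau_k=(k+1)^{-a}$ with $0<a\le1/4$, the relaxation parameters may change by $O(\tau_k^4)$ per iteration, and this order is sharp. The exponent $1/4$ is also critical for the method of alternating resolvents.

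**Key Words and Phrases:** Split variational inclusion, monotone operator, splitting method, vanishing step size, weak convergence, counterexample.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and suppose that a maximal monotone operator $\Phi$ on $H_1$ has a zero. Brézis and Lions [4] showed that the proximal point algorithm

$$x_{k+1}=(I+\tau_k\Phi)^{-1}x_k \tag{1.1}$$

converges weakly to a zero of $\Phi$ whenever $\sum_k\tau_k^2=\infty$. Its step sizes may therefore decay like $k^{-1/2}$. To find a zero of $\Phi+\psi$ with $\psi$ monotone and Lipschitz, Tseng [14] introduced the iteration

$$z_k=(I+\tau_k\Phi)^{-1}(x_k-\tau_k\psi x_k),\qquad x_{k+1}=z_k+\tau_k(\psi x_k-\psi z_k). \tag{1.2}$$

A relaxed version was studied by Cholamjiak, Hieu and Cho [6].

Now let $\varphi,\phi$ be a second such pair of operators on $H_2$, and let $\Psi:H_1\to H_2$ be bounded and linear. The split variational inclusion asks for a point of

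$$\Omega=\{x\in H_1:\ 0\in(\Phi+\psi)x,\ \ 0\in(\varphi+\phi)\Psi x\}. \tag{1.3}$$

For inverse strongly monotone $\psi$ and $\phi$, Moudafi [10] solved (1.3) by combining two forward-backward maps with a fixed step size. Byrne, Censor, Gibali and Reich [5] treated the case $\psi=\phi=0$. When moreover $\Psi=I$, one can use the method of alternating resolvents

$$x_{k+1}=(I+\tau_k\varphi)^{-1}(I+\tau_k\Phi)^{-1}x_k, \tag{1.4}$$

which is analysed for constant $\tau_k$ in [2]. Zhu and Yao [15] removed inverse strong monotonicity. They make one relaxed step (1.2) for each inclusion, with a line search that starts from a fixed trial step, and they prove weak convergence to a point of $\Omega$.

In these results for (1.3) and (1.4) the step sizes are bounded away from zero. The proof in [15] needs this when it divides by the steps to identify weak cluster points. Vanishing steps are attractive because they eventually make the line search unnecessary, without any knowledge of the Lipschitz constants. The closest results we know for such steps are of a different kind. Passty [12] proved that, for a maximal monotone sum and square summable but nonsummable steps, weighted averages of (1.4) converge weakly to a zero of $\Phi+\varphi$. The preprint [16] finds thresholds for viscosity iterations, which compare the resolvent parameter with the anchoring weight.

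In this paper we let the trial steps of [15] depend on $k$. The Brézis–Lions exponent $1/2$ survives in finite dimension, but in general it has to be replaced by $1/4$.

- Theorem 3.1 gives weak convergence when the products of accepted steps and relaxation parameters have relative increments $O(\gamma_k^4)$, where $\gamma_k$ is the smaller accepted step. It contains [15, Theorem 3.1], and it allows steps $k^{-1/4}$ with constant relaxation parameters.
- Theorem 3.2 shows that weak convergence can fail whenever one sequence of trial steps is nonsummable and $o(k^{-1/4})$.
- Theorem 3.3 concerns a common trial step $\tau_k$ that is nonsummable and decreases to zero, however slowly. It shows that increments of a relaxation parameter bounded by $\Lambda_k\tau_k^4$, with any prescribed $\Lambda_k\to\infty$, can destroy weak convergence.

Both counterexamples have $\Psi=I$ and $\psi=\phi=0$.

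Our comparison lemma is in the spirit of Kobayashi's estimate [9], and it treats (1.2) as an inexact proximal step, following Solodov and Svaiter [13]. Prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [7]; see also [3, 8]. In those examples norm convergence fails while weak convergence holds. To lose weak convergence, we fold a curve so that it passes through one point infinitely often, and use the second inclusion to absorb the forces that the folding creates.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For a maximal monotone operator $M$ and $s>0$, put $\mathrm{Res}^M_s=(I+sM)^{-1}$.

**Lemma 2.1.** ([1, Chapters 20 and 25]) *Let $H$ be a real Hilbert space.*

(i) *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.*

(ii) *The sum of a maximal monotone operator and a monotone Lipschitz operator $H\to H$ is maximal monotone.*

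(iii) *If $M$ is maximal monotone, $v_k\in Mz_k$, $z_k\rightharpoonup z$ and $v_k\to0$, then $0\in Mz$.*

**Lemma 2.2.** ([11]; see also [1]) *Let $\Omega\subset H$ be nonempty. If $\|x_k-x^*\|$ converges for each $x^*\in\Omega$ and every weak sequential cluster point of $\{x_k\}$ lies in $\Omega$, then $\{x_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3.** *Let $T:H\to H'$ be a bounded linear map between Hilbert spaces, and let $M$ be monotone on $H'$. Let $s,\kappa>0$ with $\kappa\|T\|^2\le1$, and let $\rho\in(0,1)$. Take $x,p\in H$, $g\in sMz$ and $\hat g\in sM\hat z$. Put $d=Tx-z$ and $\hat d=Tp-\hat z$, and assume $\|d-g\|\le\rho\|d\|$. Then*

$$\|x-p-\kappa T^*(g-\hat g)\|^2\le\|x-p\|^2+\frac{\kappa(2\|\hat d\|+\|\hat g\|)^2}{1-\rho^2}. \tag{2.1}$$

*If $\hat d=\hat g=0$, the last term can be replaced by $-\kappa(1-\rho^2)\|d\|^2$.*

*Proof.* Monotonicity gives $\langle g-\hat g,T(x-p)\rangle\ge\langle g-\hat g,d-\hat d\rangle$. So the left side of (2.1) is at most

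$$\|x-p\|^2-\kappa\big(2\langle g-\hat g,d-\hat d\rangle-\|g-\hat g\|^2\big)=\|x-p\|^2-\kappa\big(\|d-\hat d\|^2-\|(d-g)-(\hat d-\hat g)\|^2\big).$$

This proves the last assertion. In general,

$$\|(d-g)-(\hat d-\hat g)\|\le\rho\|d-\hat d\|+2\|\hat d\|+\|\hat g\|,$$

and (2.1) follows from $(\rho a+b)^2\le a^2+b^2/(1-\rho^2)$. ∎

For the counterexamples, fix an even function $f\in C_c^\infty(-\frac12,\frac12)$ that is nonincreasing on $[0,\infty)$ and has $\|f\|_{L^2}=1$. For $\xi\in\mathbf R$ put

$$e(\xi)=f(\cdot-\xi)\in L^2(\mathbf R),\qquad I(\xi)=[\xi-\tfrac12,\xi+\tfrac12],\qquad K(\xi)=\langle e(\xi),e(0)\rangle .$$

A dot denotes differentiation in $\xi$. For a smooth real function $c$, put $S_cu=cu'+\frac12c'u$.

**Lemma 2.4.** (i) *We have $\langle\dot e(\xi),e(\bar\xi)\rangle=K'(\xi-\bar\xi)$. The function $K'$ is odd, and $K'\le0$ on $[0,\infty)$.*

(ii) *We have $\langle S_ce(\xi),e(\bar\xi)\rangle=-\langle S_ce(\bar\xi),e(\xi)\rangle$. The function $S_ce(\xi)$ is supported in $I(\xi)$, and it equals $-\lambda\dot e(\xi)$ if $c=\lambda$ on $I(\xi)$.*

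*Proof.* We have $\langle e(\xi),e(\bar\xi)\rangle=K(\xi-\bar\xi)$, and $K$ is even. Write $f=\int_0^\infty\mathbf 1_{\{f>t\}}\,dt$. The level sets are symmetric intervals, and the overlap of two such intervals does not increase as they are moved apart. This gives (i). The identity in (ii) is integration by parts, and the rest is immediate. ∎

## 3. Main results

The standing assumptions are as follows. The operators $\Phi$ on $H_1$ and $\varphi$ on $H_2$ are maximal monotone. The operators $\psi$ and $\phi$ are monotone and Lipschitz, with constants $\alpha_1$ and $\alpha_2$. The map $\Psi$ is bounded and linear, and $\Omega\ne\emptyset$. We write $M_1=\Phi+\psi$ and $M_2=\varphi+\phi$.

The parameters satisfy $\eta_k\in[\underline\eta,\overline\eta]\subset(0,1]$, $\theta_k\in[\underline\theta,\overline\theta]\subset(0,1]$ and $\varepsilon_1,\varepsilon_2,\rho_1,\rho_2\in(0,1)$. Further, $\sigma>0$ and $\sigma\|\Psi\|^2\le1$. The *trial steps* are numbers $\tau_{1,k},\tau_{2,k}\in(0,1]$. For constant trial steps and $\sigma\|\Psi\|^2<1$, the following is the algorithm of [15].

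**Algorithm 3.1.** Choose $x_0\in H_1$. For $k=0,1,\dots$ do the following.

*Step 1.* Let $s_k$ be the largest number in $\{\tau_{1,k}\varepsilon_1^j:j\ge0\}$ for which $z_k=\mathrm{Res}^\Phi_{s_k}(x_k-s_k\psi x_k)$ satisfies $s_k\|\psi x_k-\psi z_k\|\le\rho_1\|x_k-z_k\|$. Put

$$g_k=x_k-z_k-s_k(\psi x_k-\psi z_k),\qquad u_k=x_k-\eta_kg_k .$$

*Step 2.* Let $t_k$ be the largest number in $\{\tau_{2,k}\varepsilon_2^j:j\ge0\}$ for which $w_k=\mathrm{Res}^\varphi_{t_k}(\Psi u_k-t_k\phi\Psi u_k)$ satisfies $t_k\|\phi\Psi u_k-\phi w_k\|\le\rho_2\|\Psi u_k-w_k\|$. Put

$$h_k=\Psi u_k-w_k-t_k(\phi\Psi u_k-\phi w_k).$$

*Step 3.* Put $x_{k+1}=u_k-\sigma\theta_k\Psi^*h_k$.

**Remark 3.1.** Every step not exceeding $\rho_1/\alpha_1$ passes the first test. Hence $\min\{\tau_{1,k},\varepsilon_1\rho_1/\alpha_1\}\le s_k\le\tau_{1,k}$, and $s_k=\tau_{1,k}$ if $\tau_{1,k}\le\rho_1/\alpha_1$ or $\psi=0$. The analogous statements hold for $t_k$. The definitions also give $g_k\in s_kM_1z_k$ and $h_k\in t_kM_2w_k$, as well as

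$$(1-\rho_1)\|x_k-z_k\|\le\|g_k\|\le2\|x_k-z_k\|,\qquad(1-\rho_2)\|\Psi u_k-w_k\|\le\|h_k\|\le2\|\Psi u_k-w_k\|. \tag{3.1}$$

Put $\gamma_k=\min\{s_k,t_k\}$ and $R_k=\|g_k\|^2+\|h_k\|^2$. Part (i) of the next lemma is essentially in [15]. Part (ii) is used both for convergence and for the counterexamples.

**Lemma 3.1.** (i) *For each $x^*\in\Omega$, the sequence $\|x_k-x^*\|$ is nonincreasing. Moreover, $\sum_kR_k<\infty$.*

(ii) *Let $p_k\in H_1$, $\hat g_k\in s_kM_1\hat z_k$ and $\hat h_k\in t_kM_2\hat w_k$. Put*

$$A_k=\|p_{k+1}-p_k+\eta_k\hat g_k+\sigma\theta_k\Psi^*\hat h_k\|,$$

$$B_k=\|\hat g_k\|^2+\|\hat h_k\|^2+\|p_k-\hat z_k\|^2+\|\Psi p_k-\hat w_k\|^2 .$$

*There is a constant $C_0$, depending only on $\rho_1,\rho_2,\sigma$ and $\|\Psi\|$, such that for $k_0\le k_1$*

$$\|x_{k_1}-p_{k_1}\|\le\|x_{k_0}-p_{k_0}\|+\sum_{k=k_0}^{k_1-1}A_k+\Big(C_0\sum_{k=k_0}^{k_1-1}B_k\Big)^{1/2}. \tag{3.2}$$

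*Proof.* We apply Lemma 2.3 twice: at $x_k$ with $(T,\kappa)=(I,\eta_k)$, and at $u_k$ with $(T,\kappa)=(\Psi,\sigma\theta_k)$. Taking $p=x^*$ both times gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\underline\eta(1-\rho_1^2)\|x_k-z_k\|^2-\sigma\underline\theta(1-\rho_2^2)\|\Psi u_k-w_k\|^2 .$$

Together with (3.1), this proves (i). Taking first $p=p_k$ and then $p=p_k-\eta_k\hat g_k$ gives

$$\|x_{k+1}-p_{k+1}\|\le\big(\|x_k-p_k\|^2+C_0B_k\big)^{1/2}+A_k .$$

Now (3.2) follows by induction, since $\big((a+\sqrt b)^2+c\big)^{1/2}\le a+\sqrt{b+c}$ for $a,b,c\ge0$. ∎

**Theorem 3.1.** *Suppose that, for some $Q>0$ and all $k$,*

$$\Big|\log\frac{\eta_{k+1}s_{k+1}}{\eta_ks_k}\Big|+\Big|\log\frac{\theta_{k+1}t_{k+1}}{\theta_kt_k}\Big|\le Q\gamma_k^4. \tag{3.3}$$

*Then the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof.* We show that every late iterate is close in norm to an iterate at which $R_k/\gamma_k^2$ is small. Constants $C$ do not depend on the iteration indices.

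Put $W_k=\min\{\eta_ks_k,\theta_kt_k\}^{-4}$. Then $1\le\gamma_k^{-4}\le W_k\le C\gamma_k^{-4}$, so the right side of (3.3) is at most $Q_1/W_k$ for some constant $Q_1$. It follows that $|\log(W_{k+1}/W_k)|\le4Q_1/W_k$, and hence

$$|W_{k+1}-W_k|\le W_k\big(e^{4Q_1/W_k}-1\big)\le L:=e^{4Q_1}.$$

Fix $N$ so large that $W:=W_N\le2LN$, and put

$$m=\lfloor W/(8L)\rfloor\le N/4,\qquad E_N=\sum_{k\ge N/2}R_k .$$

Then $W/2\le W_k\le2W$ for $|k-N|\le m$.

The set $\{0,1,\dots,\lfloor\sqrt m\rfloor\}$ has at least $\sqrt{W/(8L)}$ elements. It therefore contains some $j=j(N)$ with $R_{N+j}\le E_N\sqrt{8L/W}$. Since $\gamma_{N+j}^{-2}\le\sqrt{2W}$, we obtain

$$R_{N+j}/\gamma_{N+j}^2\le4\sqrt L\,E_N. \tag{3.4}$$

We claim that

$$\|x_{N+j}-x_N\|\le C\sqrt{E_N}. \tag{3.5}$$

We may assume $j\ge1$. Since $\|x_{k+1}-x_k\|^2\le CR_k$, the Cauchy–Schwarz inequality gives

$$\sum_{k=N-m}^{N}\|x_{k+j}-x_k\|^2\le Cj^2E_N .$$

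As $j^2\le m$, some $k_0\in[N-m,N]$ satisfies $\|x_{k_0+j}-x_{k_0}\|^2\le CE_N$. We compare the orbit with its own shift, by applying Lemma 3.1(ii) from $k_0$ to $N$ with

$$p_k=x_{k+j},\quad\hat z_k=z_{k+j},\quad\hat w_k=w_{k+j},\quad\hat g_k=\frac{s_k}{s_{k+j}}g_{k+j},\quad\hat h_k=\frac{t_k}{t_{k+j}}h_{k+j}.$$

By (3.3), the logarithms of $\eta_ks_k/(\eta_{k+j}s_{k+j})$ and $\theta_kt_k/(\theta_{k+j}t_{k+j})$ are at most $2Q_1j/W\le2Q_1$ in absolute value. So both ratios differ from $1$ by at most $Cj/W$. In particular, $s_k/s_{k+j}$ and $t_k/t_{k+j}$ are bounded. Using (3.1), we get

$$A_k\le C\frac jW\sqrt{R_{k+j}},\qquad B_k\le CR_{k+j}.$$

Thus $\sum B_k\le CE_N$ and $\sum A_k\le C(j/W)\sqrt{mE_N}\le C\sqrt{E_N}$. Now (3.2) gives (3.5).

Let $x_{N_i}\rightharpoonup\bar x$, and put $k_i=N_i+j(N_i)$. Since $E_N\to0$, it follows from (3.5) and (3.1) that $z_{k_i}\rightharpoonup\bar x$ and $w_{k_i}\rightharpoonup\Psi\bar x$. By (3.4), the vectors $g_{k_i}/s_{k_i}\in M_1z_{k_i}$ and $h_{k_i}/t_{k_i}\in M_2w_{k_i}$ tend to zero. Lemma 2.1 gives $\bar x\in\Omega$, and Lemma 2.2 finishes the proof. ∎

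**Remark 3.2.** If the trial steps are bounded away from zero, so is $\gamma_k$. Then (3.3) holds for all admissible relaxation parameters, and we recover [15, Theorem 3.1]. If both trial steps tend to zero, they are eventually accepted, and (3.3) is a condition on the prescribed parameters alone.

We turn to the counterexamples. Since they have $\Psi=I$, we fix $\sigma\in(0,1]$. Call a choice of parameters *divergent* if there are maximal monotone operators $\Phi,\varphi$ on $H_1=H_2=\ell^2$ with a common zero, and a point $x_0$, such that the sequence $\{x_k\}$ generated by Algorithm 3.1 with $\Psi=I$ and $\psi=\phi=0$ has no weak limit.

**Theorem 3.2.** *Suppose that, for some $i\in\{1,2\}$,*

$$\sum_k\tau_{i,k}=\infty\qquad\text{and}\qquad\tau_{i,k}=o(k^{-1/4}).$$

*Then the parameters are divergent, whatever the other trial steps and the relaxation parameters are. The operator $M_{3-i}$ can be taken to be the normal cone of a closed subspace.*

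**Theorem 3.3.** *Let $\eta_k=\eta$ be constant and let $\underline\theta<\overline\theta$. Let $\tau_{1,k}=\tau_{2,k}=\tau_k$ be nonincreasing, with $\tau_k\to0$ and $\sum_k\tau_k=\infty$. For every positive sequence $\Lambda_k\to\infty$ there are $\theta_k\in[\underline\theta,\overline\theta]$ satisfying*

$$|\theta_{k+1}-\theta_k|\le\Lambda_k\tau_k^4 \tag{3.6}$$

*for which the parameters are divergent.*

We prove the two theorems together, taking $i=1$ in Theorem 3.3. The effective steps of the two inclusions are $\eta_k\tau_{1,k}$ and $\sigma\theta_k\tau_{2,k}$. Let $\omega_k\le1$ be that of inclusion $i$, and let $\tilde\omega_k$ be the other. Note that $\sum_k\omega_k=\infty$.

The orbit will follow a curve built from $e(\xi)$. The next definition describes a stretch of this motion that costs little and ends at a speed much larger than the current step size.

**Definition 3.1.** Let $\delta\in(0,1)$, an index $n$ and a position $\xi_n$ be given. A *$\delta$-run* from $(n,\xi_n)$ consists of an index $N>n$, positions $\xi_n<\xi_{n+1}<\dots<\xi_N$, smooth functions $c,\tilde c$ on $\mathbf R$ and numbers $0<\mu\le\lambda\le\delta$ such that:

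(R1) $(c,\tilde c)=(\mu,0)$ on $(-\infty,\xi_n+2]$, and $(c,\tilde c)=(\lambda,0)$ on $[\xi_N-2,\infty)$;

(R2) $\omega_kc+\tilde\omega_k\tilde c=\xi_{k+1}-\xi_k$ on $I(\xi_k)$, for $n\le k<N$;

(R3) $\sum_{k=n}^{N-1}\big(\omega_k^2\|S_ce(\xi_k)\|^2+\tilde\omega_k^2\|S_{\tilde c}e(\xi_k)\|^2\big)\le\delta$;

(R4) $\omega_k\le\delta\lambda$ for all $k\ge N$.

**Lemma 3.2.** *Let $\delta$, $n$ and $\xi_n$ be given.*

(i) *Under the hypotheses of Theorem 3.2, there is a $\delta$-run with $\tilde c=0$.*

(ii) *Under the hypotheses of Theorem 3.3, any $\theta_n\in[\underline\theta,\overline\theta]$ can be continued in this interval, subject to (3.6), so that a $\delta$-run exists.*

*Proof.* (i) Take $\mu=\lambda=\delta^{-1}\sup_{k\ge N}\omega_k$, $c=\lambda$, $\tilde c=0$ and $\xi_{k+1}=\xi_k+\omega_k\lambda$. As $N\to\infty$, we have $\lambda=o(N^{-1/4})$ and $\sum_{k<N}\omega_k^2=O(N^{1/2})$. So both $\lambda$ and the sum in (R3) tend to zero, and a large $N$ will do.

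(ii) The sequence $\omega_k=\eta\tau_k$ is nonincreasing. We are free to choose $\vartheta_k=\tilde\omega_k/\omega_k=\sigma\theta_k/\eta$ in a compact interval $J$ of length $|J|>0$.

Fix a large $\Lambda>0$ and a small $\kappa\in(0,\delta^2/2)$. Choose $n'\ge n$ with $\omega_{n'}\le\kappa$, and so large that $|\vartheta_{k+1}-\vartheta_k|\le\Lambda\omega_k^4$ implies (3.6) for $k\ge n'$. Then choose $\mu\in(0,\kappa]$ with $\mu^2(n'-n)\le\kappa$.

To *cruise at speed $v$* means to keep $\vartheta_k$ fixed and put $\xi_{k+1}=\xi_k+\omega_kv$. From $n$ to $n'$ we cruise at speed $\mu$, with $(c,\tilde c)=(\mu,0)$. Then we perform a succession of stages.

Suppose a stage starts at position $\xi$ with speed $v$ and ratio $\vartheta$. Let $\vartheta^*$ be an endpoint of $J$ farthest from $\vartheta$, and put $a=v/(\vartheta^*-\vartheta)$, so that $|a|\le2v/|J|$. The stage has three parts.

(a) Cruise at speed $v$ until the distance covered is at least $5$. Let $\tilde c$ pass from $0$ to $a$ on $[\xi+2,\xi+3]$, by means of a fixed smooth cutoff, and put $c=v-\vartheta\tilde c$.

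(b) Keep $\tilde c=a$ and $c=v-\vartheta a$, and put $v_k=v+(\vartheta_k-\vartheta)a\in[v,2v]$. If $\vartheta_k=\vartheta^*$ or $\omega_k\le\delta v_k$, end this part. Otherwise put $\xi_{k+1}=\xi_k+\omega_kv_k$, move $\vartheta_k$ toward $\vartheta^*$ by $\min\{\Lambda\omega_k^4,|\vartheta^*-\vartheta_k|\}$, and repeat. This part is finite because $\omega_k\to0$. Denote the final position, speed and ratio by $\bar\xi,\bar v,\bar\vartheta$.

(c) Cruise at speed $\bar v$ until the distance covered is at least $5$. Let $\tilde c$ return from $a$ to $0$ on $[\bar\xi+2,\bar\xi+3]$, using the same cutoff, and put $c=\bar v-\bar\vartheta\tilde c$.

The formulas for $c$ agree on $[\xi+3,\bar\xi+2]$, because $v-\vartheta a=\bar v-\bar\vartheta a$. If part (b) ended with $\omega_k\le\delta v_k$, the run ends after (c), with $\lambda=\bar v$. Otherwise $\bar v=2v$, and a new stage begins at this speed. Since the speed doubles each time, there are finitely many stages. Properties (R1), (R2) and (R4) hold by construction.

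A step in (b) is made only if $v\le v_k<\omega_k/\delta\le\kappa/\delta$. Hence all speeds are at most $2\kappa/\delta<\delta$, and the initial speeds of the stages have sum at most $4\kappa/\delta$.

It remains to check (R3). Below, $C$ depends only on $J$, $f$ and the cutoff. The initial cruise contributes at most $C\kappa$. In a stage with initial speed $v$, the functions $c,\tilde c,c',\tilde c'$ are bounded by $Cv$, so the $k$-th term of (R3) is at most $C\omega_k^2v^2$. Each cruise of the stage has $\sum\omega_kv\le6$, so (a) and (c) contribute at most $Cv$.

If (b) makes any step, let $l$ be the index of the last one. The earlier steps satisfy $\sum\Lambda\omega_k^4\le|J|$ and $\omega_k\ge\omega_l$. So the sum of $\omega_k^2$ over (b) is at most $|J|/(\Lambda\omega_l^2)+1$, and (b) contributes at most

$$C\Lambda^{-1}(v/\omega_l)^2+Cv^2 .$$

The numbers $v/\omega_l$ are smaller than $1/\delta$, and they at least double from one stage to the next. Altogether, the sum in (R3) is at most $C/(\Lambda\delta^2)+C\kappa/\delta$. This is at most $\delta$ when $\Lambda$ is large and $\kappa$ is small. ∎

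*Proof of Theorems 3.2 and 3.3.*

**Step 1: the rounds.** Fix a small $\delta_0\in(0,1)$, and put $n_1=0$ and $\xi_0=0$. In Theorem 3.3, put $\theta_0=\underline\theta$. For $r=1,2,\dots$ we construct round $r$, which occupies the indices $n_r\le k<n_{r+1}$ and produces two positive numbers $\lambda_r$ and $d_r$.

Given the earlier rounds, put

$$b_r=(\lambda_1/d_1,\dots,\lambda_{r-1}/d_{r-1},0,0,\dots)\in\ell^2 .$$

Choose $\delta_r>0$ such that

$$\delta_r(1+\|b_r\|^2)\le2^{-r}\delta_0,\qquad\text{and}\qquad\delta_r\le\tfrac12\delta_{r-1}\lambda_{r-1}\ \text{ if } r\ge2. \tag{3.7}$$

Take a $\delta_r$-run from $(n_r,\xi_{n_r})$, with data $N_r,c_r,\tilde c_r,\mu_r,\lambda_r$, and put $m_r=\xi_{N_r}+2$. Continue with $\xi_{k+1}=\xi_k+\omega_k\lambda_r$ until the first index $n_{r+1}$ with $\xi_{n_{r+1}}\ge m_r+2$. We call the indices $N_r\le k<n_{r+1}$ the *passage*. In Theorem 3.3, keep $\theta_k$ constant for $N_r\le k\le n_{r+1}$. Finally put $d_r=(\delta_r/(n_{r+1}-N_r))^{1/2}\le1$.

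The identity (R2) holds in the passage too. The passage covers a distance of at most $5$, so (R4) gives

$$\sum_{\text{passage}}\omega_k\le5/\lambda_r,\qquad\sum_{\text{passage}}\omega_k^2\le5\delta_r. \tag{3.8}$$

From (3.7) and $\lambda_j\le\delta_j$ we also get

$$\sum_j\lambda_j\le1,\qquad\sum_{j>r}\lambda_j\le\delta_r\lambda_r,\qquad\mu_{r+1}\le\lambda_r. \tag{3.9}$$

We say that $\xi$ is in round $r$ if $\xi_{n_r}\le\xi<\xi_{n_{r+1}}$. In that case $|\xi-m_j|\ge2$ for all $j\ne r$.

**Step 2: the folded curve.** Let $X=\mathbf Rq\oplus L^2(\mathbf R)$, where $q$ is an additional unit vector. Put $q_r=e(m_r)$ and $\dot q_r=\dot e(m_r)$. All these vectors are mutually orthogonal. For compactly supported $u\in L^2(\mathbf R)$, define

$$Uu=u+\sum_r\langle u,q_r\rangle(q-q_r).$$

Thus $U$ replaces every $q_r$ by the same vector $q$, and

$$\langle Uu,U\bar u\rangle=\langle u,\bar u\rangle+\sum_{r\ne j}\langle u,q_r\rangle\langle\bar u,q_j\rangle. \tag{3.10}$$

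In particular, $U$ preserves the norm of a function supported in one interval $I(\xi)$. Put

$$p(\xi)=Ue(\xi),\qquad\chi(\xi)=\langle p(\xi),q\rangle=\sum_rK(\xi-m_r).$$

Then $\|p(\xi)\|=1$ and $\|\ddot p(\xi)\|=\|f''\|$. Note that $\chi(\xi_k)$ and $\dot\chi(\xi_k)$ vanish unless $k$ belongs to a passage.

For $\xi$ in round $r$, define

$$\hat F(\xi)=S_{c_r}e(\xi),\qquad F(\xi)=U\hat F(\xi)-\chi(\xi)\sum_{j\ne r}\lambda_j\dot q_j,\qquad G(\xi)=S_{\tilde c_r}e(\xi).$$

We claim that, for all $\xi,\bar\xi\ge0$,

$$\langle F(\xi),p(\bar\xi)\rangle+\langle F(\bar\xi),p(\xi)\rangle\le0,\qquad\langle F(\xi),p(\xi)\rangle=0, \tag{3.11}$$

and that the same holds for $G$.

Let $\xi$ be in round $r$ and $\bar\xi$ in round $j$. If $j=r$, then $\langle F(\xi),p(\bar\xi)\rangle=\langle S_{c_r}e(\xi),e(\bar\xi)\rangle$. This is antisymmetric in $\xi$ and $\bar\xi$ by Lemma 2.4(ii).

Now let $j\ne r$. By (R1) and Lemma 2.4,

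$$\langle\hat F(\xi),q_r\rangle=-\lambda_r\dot\chi(\xi),\qquad\langle p(\bar\xi),\dot q_j\rangle=-\dot\chi(\bar\xi).$$

So (3.10) gives

$$\langle F(\xi),p(\bar\xi)\rangle=\langle\hat F(\xi),e(\bar\xi)\rangle-\lambda_r\dot\chi(\xi)\chi(\bar\xi)+\lambda_j\chi(\xi)\dot\chi(\bar\xi).$$

The last two terms cancel against their counterparts in $\langle F(\bar\xi),p(\xi)\rangle$. The first term and its counterpart vanish unless $|\xi-\bar\xi|<1$. In that case we may assume $\xi<\bar\xi$, so that $j=r+1$. By (R1) and (3.9),

$$\langle\hat F(\xi),e(\bar\xi)\rangle+\langle\hat F(\bar\xi),e(\xi)\rangle=(\lambda_r-\mu_{r+1})K'(\bar\xi-\xi)\le0 .$$

This proves (3.11) for $F$.

By (R1), $G(\xi)$ is orthogonal to every $q_j$. Hence $UG(\xi)=G(\xi)$ and $\langle G(\xi),p(\bar\xi)\rangle=\langle S_{\tilde c_r}e(\xi),e(\bar\xi)\rangle$. This expression is antisymmetric within one round and zero between different rounds, which proves the claim for $G$.

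**Step 3: the operators.** Let $H=X\times\ell^2$, which is isometric to $\ell^2$. Define $D:X\to\ell^2$ by $Dx=(d_j\langle x,\dot q_j\rangle)_j$. This map is bounded, and $D^*b_r=\sum_{j<r}\lambda_j\dot q_j$.

Consider the following two subsets of $H\times H$, in which $\xi\ge0$ and $b\in\ell^2$ are arbitrary:

$$\Big\{\big((p(\xi),0),\,(F(\xi),b)\big)\Big\}\cup\{(0,0)\},$$

$$\Big\{\big((p(\xi),Dp(\xi)),\,(G(\xi)-D^*b,b)\big)\Big\}\cup\{(0,0)\}.$$

In both sets the vectors $b$ drop out of the monotonicity inequality, so both are monotone by (3.11). Let $M_i$ be a maximal monotone extension of the first set and $M_{3-i}$ one of the second. In Theorem 3.2 we have $G=0$, so we can take for $M_{3-i}$ the normal cone of the graph of $D$.

Put $\Phi=M_1$, $\varphi=M_2$, $\psi=\phi=0$ and $\Psi=I$. Then $0\in\Omega$, and all trial steps are accepted.

**Step 4: the orbit follows the curve.** Put $p_k=(p(\xi_k),0)$ and $x_0=p_0$. Let $k$ belong to round $r$, and evaluate $p,F,G,\chi$ at $\xi_k$. We apply Lemma 3.1(ii), using the point of the first set with $b=\chi b_r$ and the point of the second set with $b=-(\omega_k/\tilde\omega_k)\chi b_r$. Then $\eta_k\hat g_k$ and $\sigma\theta_k\hat h_k$ are, in some order,

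$$\big(\omega_kF,\ \omega_k\chi b_r\big)\qquad\text{and}\qquad\Big(\tilde\omega_kG+\omega_k\chi\sum_{j<r}\lambda_j\dot q_j,\ -\omega_k\chi b_r\Big). \tag{3.12}$$

When these are added, the terms coming from earlier rounds cancel. By (R2) and Lemma 2.4(ii), the sum is

$$\Big(-(\xi_{k+1}-\xi_k)\,\dot p(\xi_k)-\omega_k\chi\sum_{j>r}\lambda_j\dot q_j,\ 0\Big).$$

Taylor's formula and (3.9) therefore give

$$A_k\le\tfrac12\|f''\|(\xi_{k+1}-\xi_k)^2+\|f'\|\,\omega_k|\chi|\,\delta_r\lambda_r .$$

From now on, $C$ is independent of $r$ and $\delta_0$. The sum of $(\xi_{k+1}-\xi_k)^2$ over round $r$ is at most $C\delta_r$. For the run this follows from (R2) and (R3), and for the passage from (3.8). Using (3.8) once more, we obtain

$$\sum_{k=n_r}^{n_{r+1}-1}A_k\le C\delta_r. \tag{3.13}$$

Next, (3.12) and (3.9) give

$$B_k\le C\big(\omega_k^2\|F\|^2+\tilde\omega_k^2\|G\|^2+\omega_k^2\chi^2(1+\|b_r\|^2)\big)+\|Dp\|^2 .$$

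During the run, $\chi=0$ and $Dp=0$, and (R3) applies. During the passage, $G=0$, $\|F\|\le\|f'\|$ and $\|Dp\|\le d_r\|f'\|$. By (3.8) and the choice of $d_r$,

$$\sum_{k=n_r}^{n_{r+1}-1}B_k\le C\delta_r(1+\|b_r\|^2). \tag{3.14}$$

Combining (3.2), (3.7), (3.13) and (3.14), we find that $\|x_k-p_k\|\le C\sqrt{\delta_0}$ for all $k$. Choose $\delta_0$ so small that this bound is at most $1/4$.

We have $\chi(\xi_{n_r})=0$ for every $r$. On the other hand, the $r$-th passage contains an index $k$ with $|\xi_k-m_r|\le\delta_r$, and along these indices $\chi(\xi_k)\to K(0)=1$. Therefore

$$\liminf_k\langle x_k,(q,0)\rangle\le\tfrac14<\tfrac34\le\limsup_k\langle x_k,(q,0)\rangle,$$

and $\{x_k\}$ has no weak limit. ∎

**Corollary 3.1.** *Let $\sigma\in(0,1]$ and let the relaxation parameters be constant. Let $\tau_{i,k}=\tau_{i,0}(k+1)^{-a_i}$ with $a_1,a_2>0$, and put $a=\max\{a_1,a_2\}$. Algorithm 3.1 converges weakly to a point of $\Omega$, for every $x_0$ and every problem satisfying the standing assumptions, if and only if $a\le1/4$. If only problems with $\dim H_1<\infty$ are considered, the condition becomes $a\le1/2$.*

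*Proof.* The trial steps are eventually accepted. If $a\le1/4$, then (3.3) holds, because its left side is $O(1/k)$. If $1/4<a\le1$, Theorem 3.2 applies.

If $\sum_k\tau_{i,k}^2<\infty$ for some $i$, let $M_i$ be the rotation of $\mathbf R^2$ through $\pi/2$. Take $M_{3-i}=0$, $\psi=\phi=0$ and $\Psi=I$. Then $\Omega=\{0\}$, while $\|x_{k+1}\|^2\ge\|x_k\|^2/(1+\tau_{i,k}^2)$. So $x_k\not\to0$ when $x_0\neq0$. This covers $a>1/2$.

Finally, let $a\le1/2$ and $\dim H_1<\infty$. Then $\sum_k\gamma_k^2=\infty$, so $\liminf_kR_k/\gamma_k^2=0$. As at the end of the proof of Theorem 3.1, a subsequence of $\{x_k\}$ converges to a point of $\Omega$. By Lemma 3.1(i), the whole sequence converges. ∎

**Remark 3.3.** Let both trial steps equal $\tau_k=(k+1)^{-a}$ with $0<a\le1/4$. Theorem 3.1 gives weak convergence whenever $|\eta_{k+1}-\eta_k|+|\theta_{k+1}-\theta_k|=O(\tau_k^4)$. By Theorem 3.3, this bound cannot be multiplied by any sequence tending to infinity.

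The choice $\Psi=I$, $\psi=\phi=0$ and $\sigma=\eta_k=\theta_k=1$ turns Algorithm 3.1 into (1.4). This gives the following counterpart of the Brézis–Lions theorem for two operators.

**Corollary 3.2.** *Let $\tau_k\in(0,1]$.*

(i) *If $\sup_k|\tau_{k+1}^{-4}-\tau_k^{-4}|<\infty$, then (1.4) converges weakly to a common zero for all maximal monotone operators $\Phi,\varphi$ that have one.*

(ii) *If $\tau_k=o(k^{-1/4})$ and $\sum_k\tau_k=\infty$, then there are maximal monotone operators on $\ell^2$ with a common zero, and a starting point, for which (1.4) has no weak limit.*

*Proof.* Let $L$ be the supremum in (i). Then $\tau_{k+1}^4\le(1+L)\tau_k^4$, so

$$4|\log(\tau_{k+1}/\tau_k)|\le L\max\{\tau_k^4,\tau_{k+1}^4\}\le L(1+L)\tau_k^4 .$$

Thus Theorem 3.1 applies. Part (ii) follows from Theorem 3.2. ∎

In particular, the threshold is not given by divergence of $\sum_k\tau_k^4$. The steps $\tau_k=((k+3)\log(k+3))^{-1/4}$ make this series diverge and still fall under (ii).

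## 4. Conclusions

The step sizes of the algorithm of Zhu and Yao need not be bounded away from zero. With constant relaxation parameters, weak convergence is preserved when both trial steps decay like $k^{-1/4}$. It can be lost under any faster nonsummable decay, already for two resolvents with a common zero. Once the steps vanish, the relaxation parameters can no longer be chosen freely in a fixed interval. For a common step $\tau_k=(k+1)^{-a}$ with $0<a\le1/4$, their admissible change per iteration has exact order $\tau_k^4$.

Two questions are not settled here. Our counterexamples use set-valued operators, and we have not determined the critical exponent for problems in which $\Phi$ and $\varphi$ are also Lipschitz. Also, if one trial step is constant and the other vanishes, the line search itself may violate (3.3). We do not know whether this alone can destroy weak convergence.
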